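\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\begin{document}

\title{Response Time Tails for Preemptive\\ Shortest Job First with Aging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stationary response time $T$ of the $M/G/1$ queue with load $\rho<1$ under preemptive shortest job first with aging.
For linear aging at any rate $c>0$, and job sizes with a regularly varying tail $\Fb$ of index less than $-1$, we prove that
\[
\PP(T>t)\sim\Fb((1-\rho)t)+C\,(\lambda t\Fb(t))^{n},\qquad n=\floor{(1-\rho)/c}+1,
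\]
where $\lambda$ is the arrival rate and $C$ is explicit.
Thus the tail index falls in steps as aging becomes faster.
We also treat a class of nonlinear rules that includes exponential aging.
For light-tailed sizes that have a decay rate and satisfy Cram\'er's condition, we compute the decay rate of $T$ under linear aging.
For such a size distribution, a non-learning policy can have the optimal decay rate, and also the optimal tail order for all regularly varying sizes, if and only if the distribution is lighter than every exponential.
In that case an aging rule achieves both.

\bigskip
\noindent{\bf AMS subject classifications:} 60K25, 60F10, 68M20

\bigskip
\noindent{\bf Keywords:} shortest job first, aging, response time, regular variation, large deviations, tail optimality
\end{abstract}

\section{Introduction}

Serving short jobs first keeps a queue short \cite{Schrage}, at the risk of making a long job wait a very long time.
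The usual remedy is aging: the priority value of a job starts at its size and decreases with time, and the job with the lowest value is served.
Shadmi \cite{Shadmi} modeled this policy, \emph{shortest job first with aging} (SJFA), by letting the value follow an ordinary differential equation.
That paper finds the fluid limit and works it out for linear and exponential aging under Pareto workloads.
The purpose of aging, however, is to make very long delays rare, and the rare events of a stable queue are invisible on fluid scale.
We ask what aging does to the tail of the stationary response time $T$, and in particular how fast jobs may age when their sizes are heavy-tailed.
To our knowledge this question has not been considered.

Take an $M/G/1$ queue with arrival rate $\lambda$ and load $\rho<1$, whose job size tail $\Fb$ is regularly varying with index $-\alpha<-1$.
The two extremes are known.
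Infinitely fast aging is first come first served (FCFS), for which \cite{Cohen}
\begin{equation}\label{eq:fcfs}
\PP(T_{\rm FCFS}>t)\sim\frac{\lambda t\Fb(t)}{(1-\rho)(\alpha-1)}.
\end{equation}
With preemption and no aging, $\PP(T>t)\sim\Fb((1-\rho)t)$, as for \emph{shortest remaining processing time} (SRPT) \cite{NuyensWZ}.
This order cannot be improved, since a response time is at least a job size.
We study the preemptive version of SJFA.
In the non-preemptive version of \cite{Shadmi}, the residual size of the job in service already produces a tail of order $t\Fb(t)$, whatever the rule.

One might expect linear aging at rate $c$ to switch from one extreme to the other at a single value of $c$.
In general it does not.
A job of size $x$ reaches the priority of ordinary jobs after about $x/c$ time units, and until then it lives on the spare capacity $1-\rho$.
So $n$ such jobs, arriving together, are cleared in time only if $nc\le1-\rho$.
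Otherwise they come due with work of order $x$ left, and they block the queue.
Theorem \ref{thm:heavy} turns this picture into exact asymptotics.
It shows that the tail index of $T$ is
\[
\min\Big\{\alpha,\ \Big(\Big\lfloor\frac{1-\rho}{c}\Big\rfloor+1\Big)(\alpha-1)\Big\}.
\]
For a job of any fixed size the index is the second entry alone, which has infinitely many steps.
Exponential aging, however slow, gives the FCFS tail \eqref{eq:fcfs}.
Time-homogeneous rules whose speed tends to zero at large priority values keep the SRPT tail.

For light-tailed sizes the ranking of the extremes is reversed.
FCFS has the best exponential decay rate \cite{SR,BoxmaZwart}, while for unbounded sizes SRPT has the worst \cite{NuyensWZ}.
Wierman and Zwart \cite{WZ} proved that no non-learning policy is tail-optimal for all heavy-tailed and all light-tailed inputs.
Their light-tailed example is an exponential tilt of a heavy-tailed law.
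Aging lets us say exactly which light tails cause the conflict, for Poisson arrivals and among size distributions that have a decay rate and satisfy Cram\'er's condition (Theorem \ref{thm:both}).
Every distribution with a finite decay rate does, including the exponential distribution.
No lighter distribution does.
For example, the rule $dg/dt=-1/\log(e+g^+)$ has no parameters.
At every load it has the SRPT tail for regularly varying sizes, and the optimal decay rate for bounded sizes and for Weibull sizes of shape greater than one.

The closest earlier result on scheduling is that of Nair, Wierman and Zwart \cite{NairWZ}.
They obtain logarithmic asymptotics for limited processor sharing, whose tail index also moves in steps, and they tune that policy using the load.
Yu and Scully \cite{YuScully} analyze policies that order jobs by their arrival time minus a nonnegative size-dependent boost, and find their tail constants for light-tailed sizes.
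SJFA is an order of this kind with a boost that is unbounded below.
The first part of our Theorem \ref{thm:light} is a computation of the same type as theirs.
The second part gives the loss in decay rate when aging is too slow.

Rare events that need several large jobs are known from fluid queues with heavy-tailed sessions \cite{BorstZwart}, truncated heavy tails \cite{Jelenkovic} and multi-server queues \cite{FK}.
A general theory on finite horizons is given in \cite{RBZ}.
Our separation of large and small jobs follows this literature.
The boundary case, in which some number of large jobs produces exactly zero drift, is often excluded there and can behave differently \cite{BM}.
Here it is the case where $(1-\rho)/c$ is an integer.
We include it, because the fastest linear rate that keeps the SRPT tail for Pareto sizes is of this form.

Our starting point is the change of coordinates of \cite{Shadmi}, which makes priorities constant in time.
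The work ahead of a job is then given by a Skorokhod map, as in \cite{ABKR}.
In stationarity it becomes the maximum of a process with independent increments, whose jumps are admitted only below a level that grows with time.
The main step is to find the tail of this maximum.

In \S2 we describe the model and state the results.
They are proved in \S3.
In \S4 we apply them to linear, exponential and logarithmic aging, and show that linear aging of the \emph{remaining} size destroys the SRPT tail at every positive rate.

\subsection*{Notation}
We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a^\pm=(\pm a)\vee0$.
The relation $f_1\sim f_2$ means $f_1(t)/f_2(t)\to1$ as $t\to\infty$.
If $f$ is regularly varying with negative index, Potter's bounds give $\sum_{j\ge0}f(2^jr)=O(f(r))$ and $\sup_{y\ge r}f(y)=O(f(r))$.
We use these facts and Karamata's theorem freely; see \cite{BGT}.

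\section{SJFA}
\subsection{Queueing model}

Jobs arrive at the points $\tau_j$ of a Poisson process on $\R$ with rate $\lambda$.
Their sizes $S_j$ are independent copies of a random variable $S>0$ with law $F$ and tail $\Fb$.
The server has unit speed, and
\[
\rho=\lambda\E S<1,\qquad\beta=1-\rho.
\]
The priority value $g_j$ of job $j$ solves
\begin{equation}\label{eq:ode}
\frac{dg_j}{dt}=-v(g_j),\qquad g_j(\tau_j)=S_j.
\end{equation}
This is the time-homogeneous case of the rule in \cite{Shadmi}.
The server always works on the job with the lowest value, and an interrupted job resumes without loss.

\begin{assumption}\label{ass:v}
The function $v:\R\to\R$ is Lipschitz and positive on $(0,\infty)$, and $\liminf_{g\downarrow0}v(g)/g>0$.
The limit $c=\lim_{g\to\infty}v(g)$ exists in $[0,\infty]$.
\end{assumption}

Linear aging is the case $v\equiv c$.
Exponential aging is $v(g)=\kappa g$ with $\kappa>0$, and has $c=\infty$.
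Define
\[
H(s)=\int_1^s\frac{dg}{v(g)}\quad(s>0),\qquad D_j=\tau_j+H(S_j).
\]
Then $H$ is continuous and strictly increasing, $H(\infty)=\infty$, and $s/H(s)\to c$ as $s\to\infty$.
Also $|H(s)|=O(\log(1/s))$ as $s\downarrow0$.
We call $D_j$ the \emph{deadline} of job $j$.
It is the time at which the solution of \eqref{eq:ode}, extended to all of $\R$, passes through $1$.
Solutions do not cross, so SJFA serves the job with the earliest deadline.
Ties have probability zero.

The queue is taken in its stationary regime.
Let $T(s)$ be the response time of a \emph{tagged} job of size $s$, added at time $0$.
Since arrivals are Poisson, the response time $T$ of a typical job satisfies
\begin{equation}\label{eq:palm}
\PP(T>t)=\int\PP(T(s)>t)\,F(ds).
\end{equation}

\subsection{Main results}

\begin{assumption}\label{ass:heavy}
The tail $\Fb$ is regularly varying with index $-\alpha$, where $\alpha>1$.
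\end{assumption}

Put $b(t)=\lambda t\Fb(t)$.
This function is regularly varying with index $1-\alpha$.

\begin{theorem}\label{thm:heavy}
Let Assumptions \ref{ass:v} and \ref{ass:heavy} hold.
\begin{enumerate}
\item Let $0<c\le\infty$ and $n=\floor{\beta/c}+1$.
If $\beta/c$ is a positive integer, assume also that $v(g)\le c$ for all large $g$.
Then
\begin{equation}\label{eq:C}
C=\frac1{n!}\int_{(0,\infty)^n}\prod_{i=1}^n\Big[\Big(\frac{x_1+\dots+x_n-1}{\beta}-\frac{x_i}{c}\Big)^{+}\frac{\alpha}{x_i^{\alpha+1}}\Big]dx
\end{equation}
is finite and positive, and
\begin{align}
\PP(T(s)>t)&\sim C\,b(t)^n\qquad\text{for every }s>0,\label{eq:fixed}\\
\PP(T>t)&\sim\Fb(\beta t)+C\,b(t)^n.\label{eq:typical}
\end{align}
\item Let $c=0$.
Then $\PP(T>t)\sim\Fb(\beta t)$, and for every $s>0$ the probability $\PP(T(s)>t)$ decays faster than any power of $t$.
\end{enumerate}
\end{theorem}

The first part covers linear aging at every rate.
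The first term in \eqref{eq:typical} comes from jobs that are themselves large.
The second comes from ordinary jobs that arrive behind $n$ large jobs whose deadlines have passed.

For light tails, let $\Lambda(\theta)=\lambda(\E e^{\theta S}-1)$.

\begin{assumption}\label{ass:light}
The limit $\delta=\lim_{x\to\infty}-x^{-1}\log\Fb(x)$ exists in $(0,\infty]$, and $\Lambda(\gamma)=\gamma$ for some $\gamma\in(0,\delta)$.
\end{assumption}

This holds for phase-type and gamma distributions, and whenever $\delta=\infty$.
The \emph{decay rate} of $T$ is $\lim_{t\to\infty}-t^{-1}\log\PP(T>t)$.
Under FCFS it equals $\gamma$, and no work-conserving policy does better \cite{SR,BoxmaZwart}.
The decay rate of the busy period is
\[
\gamma_B=\max_{0\le\theta\le\gamma}\{\theta-\Lambda(\theta)\}.
\]
Since $\Lambda(\theta)\ge\rho\theta$, we have $\gamma_B\le(1-\rho)\gamma$.

\begin{theorem}\label{thm:light}
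Let Assumptions \ref{ass:v} and \ref{ass:light} hold.
\begin{enumerate}
\item If $\E e^{\gamma(S+H(S))}<\infty$, then $\PP(T>t)=O(e^{-\gamma t})$ and $T$ has decay rate $\gamma$.
The condition holds if $c=\infty$, and also if $c>0$ and $\delta=\infty$.
\item If $c<\infty$ and $\delta<\infty$, then $T$ has decay rate
\begin{equation}\label{eq:rate}
\gamma(c)=\max_{0\le\theta\le\gamma}\Big\{\theta-\big(\Lambda(\theta)-c(\delta-\theta)\big)^+\Big\}.
\end{equation}
In particular $\gamma(0)=\gamma_B$, and $\gamma(c)=\gamma$ if and only if $c\ge\gamma/(\delta-\gamma)$.
\end{enumerate}
\end{theorem}

The last result concerns general policies.
Following \cite{WZ}, call a policy \emph{non-learning} if it is work-conserving and applies the same rule in every busy period, using only the arrival times and sizes seen so far in that busy period.
The rule may be randomized, but it is the same for all inputs $(\lambda,F)$.
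SJFA with a fixed $v$ is non-learning.
Call a policy \emph{heavy-tail optimal} if $\PP(T>t)=O(\Fb(t))$ in every stable $M/G/1$ queue that satisfies Assumption \ref{ass:heavy}.

\begin{theorem}\label{thm:both}
Fix an input $(\lambda,F)$ that satisfies Assumption \ref{ass:light}.
\begin{enumerate}
\item If $\delta=\infty$, there is an aging rule for which SJFA is heavy-tail optimal and satisfies $\PP(T>t)=O(e^{-\gamma t})$ at this input.
The rule can be chosen independently of $\lambda$.
\item If $\delta<\infty$, every heavy-tail optimal non-learning policy has decay rate $\gamma_B$ at this input.
\end{enumerate}
\end{theorem}

\section{Proofs}

The following quantities are all computed without the tagged job.
Let $W$ be the work present at time $0$.
Let $A(u)$ be the work arriving in $(0,u]$, and $A_M(u)$ the part of it in jobs of size at most $M$.

The jobs with deadline at most $d$ have preemptive priority over all others.
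Their unfinished work at time $t$ is therefore the reflection of their net input,
\[
\xi_t(d)=\sup_{u\ge0}\Big\{\sum_{t-u\le\tau_j\le t}S_j\ind{D_j\le d}-u\Big\}.
\]
The tagged job is the last in the class $d=H(s)$, so
\begin{equation}\label{eq:T}
T(s)=\min\Big\{u\ge0:\ s+\xi_0(H(s))+\sum_{0<\tau_j\le u}S_j\ind{D_j\le H(s)}\le u\Big\}.
\end{equation}
Every job in the last sum has size less than $s$.
Define
\[
L_d=\xi_d(d),\qquad Z_d=\sum_{\tau_j>d}S_j\ind{D_j\le d}.
\]
The law of $(L_d,Z_d)$ does not depend on $d$, and we write $L=L_0$ for the overdue work at time $0$.
By Campbell's formula,
\[
\log\E e^{\theta Z_d}=\lambda\E\big[H(S)^-(e^{\theta S}-1)\big].
\]
This is finite for every $\theta>0$, because $H^-$ vanishes on $[1,\infty)$ and $sH(s)$ is bounded on $(0,1]$.

For $d\ge0$, the work of class $d$ that is present at time $0$ or arrives in $(0,d]$ is at most $d+L_d$.
Hence \eqref{eq:T} gives
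\begin{equation}\label{eq:upper}
T(s)\le s+d+L_d+Z_d,\qquad d=H(s)^+.
\end{equation}
Comparing the work of class $h=H(s)$ at times $0$ and $h$ gives, for either sign of $h$,
\begin{equation}\label{eq:lower}
T(s)\ge\xi_0(h)\ge L_h-|h|-A_s(|h|).
\end{equation}

\subsection{Heavy tails}

We first reduce Theorem \ref{thm:heavy} to two lemmas, which are proved afterwards.

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
Let $c>0$.
By Lemma \ref{lem:L}, $0<C<\infty$ and $\PP(L>t)\sim Cb(t)^n$.
This tail is regularly varying, and the other terms in \eqref{eq:upper} and \eqref{eq:lower} have all exponential moments.
This proves \eqref{eq:fixed}.

For the upper bounds on $\PP(T>t)$, fix a small $\eta>0$ and split \eqref{eq:palm} at $\eps t$ and $(\beta-\eta)t$, where $\eps>0$ is chosen below.
Sizes above $(\beta-\eta)t$ contribute at most $\Fb((\beta-\eta)t)$.
For $\eps t<s\le(\beta-\eta)t$, \eqref{eq:T} gives
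\[
\PP(T(s)>t)\le\PP\big(W+A(t)>(\rho+\eta)t\big)\to0,
\]
so these sizes contribute $o(\Fb(t))$.
It remains to treat $s\le\eps t$.

If $c>0$, then $H(s)^+=O(s)$.
Choose $\eps$ so that $s+H(s)^+\le\eta t$ for $s\le\eps t$.
By \eqref{eq:upper}, these sizes contribute at most
\[
\PP(L>(1-2\eta)t)+\PP(Z_0>\eta t)\sim(1-2\eta)^{-n(\alpha-1)}Cb(t)^n.
\]

If $c=0$, fix an integer $k\ge1$ and put $c'=\beta/(2k)$.
Take $\eta\le\beta/4$ and $(2k+1)\eps<\beta/2$.
For large $t$ we have $v\le c'$ on $[\eps t,\infty)$.
A job that arrived at time $-u$ and is ahead of the tagged job satisfies $H(S_j)\le H(\eps t)+u$, and hence $S_j\le\eps t+c'u$.
Apply Lemma \ref{lem:dev}(2) with $r=t$, once to the past and once to the future.
Outside an event of probability $O(b(t)^{k+1})$,
\[
\xi_0(H(s))\le\sup_{u\ge0}\big\{\eta(u+t)+k(\eps t+c'u)-\beta u\big\}=(\eta+k\eps)t,
\]
and the sum in \eqref{eq:T} at $u=t$ is at most $(\rho+\eta+k\eps)t$.
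Together with $s$, these add up to less than $t$.
Therefore
\[
\sup_{s\le\eps t}\PP(T(s)>t)=O(b(t)^{k+1}).
\]
For large $k$ this is $o(\Fb(t))$.
Since $k$ is arbitrary, it also proves the claim on $T(s)$ in part 2.
Letting $\eta\downarrow0$ gives both upper bounds.

For the lower bounds, suppose first that $c\le\beta$.
Choose $M$ with $\lambda\E[S;S>M]<\eta/2$.
If $s>(\beta+\eta)t$ and $t$ is large, then $H(s)\ge t+H(M)$.
All jobs of size at most $M$ that arrive by time $t$ are then ahead of the tagged job.
By the law of large numbers, with probability tending to one,
\[
(\beta+\eta)t+A_M(u)>u\quad\text{for all }u\le t,
\]
and then $T(s)>t$.
So these sizes contribute $(1-o(1))\Fb((\beta+\eta)t)$.
If instead $c>\beta$, then $n=1$ and $\Fb(\beta t)=o(b(t))$, so this term is not needed.
Finally, if $c>0$, then by \eqref{eq:fixed} and Fatou's lemma the sizes in a fixed interval $(0,M']$ contribute at least $(\PP(S\le M')-o(1))Cb(t)^n$.
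Let $M'\to\infty$ and $\eta\downarrow0$.
\end{proof}

In the next lemma, $(u_j,S_j)$ are the points of a Poisson process on $(0,\infty)^2$ with intensity $\lambda\,du\,F(ds)$, and
\[
Y(r,z)=\sup_{0\le u\le r}\Big\{\sum_{u_j\le u}S_j\ind{S_j\le z}-\rho u\Big\}.
\]
The first part is a bound of Fuk--Nagaev type \cite{FN}.

\begin{lemma}\label{lem:dev}
Let Assumption \ref{ass:heavy} hold.
\begin{enumerate}
\item Let $a>1/(\alpha\wedge2)$ and $p>0$.
For every sufficiently small $\eps>0$ there is $r_0$ such that
\[
\PP(Y(r,\eps y)>y)\le r^{-p}\qquad\text{for all }r\ge r_0,\ y\ge r^a.
\]
\item Let $k\ge0$ be an integer and $\eta>0$.
Outside an event of probability $O(b(r)^{k+1})$, the following holds for all $u\ge0$.
The sum of the sizes $S_j$ with $u_j\le u$, with the $k$ largest omitted, is at most $\rho u+\eta(u\vee r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $\Sigma=\lambda r\E[S^2;S\le z]$.
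The process defining $Y(r,z)$ lies below the compensated sum of its jumps, which is a martingale.
At time $r$ the logarithm of its moment generating function is at most $\Sigma z^{-2}(e^{\theta z}-1)$ for $\theta>0$.
Doob's inequality with $e^{\theta z}=1+yz/\Sigma$ gives
\[
\PP(Y(r,z)>y)\le\Big(\frac{e\Sigma}{yz}\Big)^{y/z}.
\]
Choose $\alpha'\in(1/a,\alpha\wedge2)$.
Then $\Sigma\le\lambda rz^{2-\alpha'}\E S^{\alpha'}$.
For $z=\eps y$ and $y\ge r^a$ the bound is $O(r^{-(a\alpha'-1)/\eps})$, which proves the claim.

(2) Apply (1) with some $a<1$, with $p>(k+1)(\alpha-1)$, and with $y=\eta R/2$ on the interval $[0,R]$.
The number of points in this interval with size above $\eps y$ is Poisson with mean $O(b(R))$.
So outside an event of probability $O(b(R)^{k+1})$, there are at most $k$ such points and $Y(R,\eps y)\le\eta R/2$.
Take the union of the exceptional events over $R=2^jr$, $j\ge0$.
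For a given $u$, use the smallest of these $R$ with $R\ge u$, which is at most $2(u\vee r)$.
\end{proof}

\begin{lemma}\label{lem:L}
Under the hypotheses of Theorem \ref{thm:heavy}(1), $0<C<\infty$ and $\PP(L>t)\sim Cb(t)^n$.
\end{lemma}

\begin{proof}
Write $u_j=-\tau_j$ for the past arrivals, and let $m=H^{-1}$, so that $m(u)/u\to c$.
Call a job \emph{overdue} if $S_j\le m(u_j)$.
Then $L=\sup_{u\ge0}X(u)$, where
\[
X(u)=\sum_{u_j\le u}S_j\ind{S_j\le m(u_j)}-u.
\]
Put $k=n-1$, so that $kc\le\beta<nc$, with $kc=0$ when $k=0$.

\medskip
\emph{Step 1: a horizon of order $t$.}
Let $\mu(du,dx)=du\,\alpha x^{-\alpha-1}dx$ on $(0,\infty)^2$.
For $y>0$ and $K\ge1$, let $B(y,K)$ be the set of $n$-tuples of points $(u_i,x_i)$ such that
\[
u_i\le K\ \text{ and }\ x_i\le cu_i\ \text{ for all }i,\qquad\sum_ix_i-\beta\max_iu_i>y.
\]
Since $kc\le\beta$, every $x_i$ exceeds $y$ on this set.
Thus $C(y,K)=\mu^{\otimes n}(B(y,K))/n!$ is finite.
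The boundary of the set is null, and $C(y,K)$ is continuous in $y$.
We claim that
\begin{equation}\label{eq:finite}
b(t)^{-n}\,\PP\Big(\sup_{u\le Kt}X(u)>t\Big)\to C(1,K).
\end{equation}

Fix $\eta\in(0,1/2)$.
By Lemma \ref{lem:dev}(1) there is $\eps\in(0,1/2)$ with $\PP(Y(Kt,\eps t)>\eta t)=o(b(t)^n)$.
Call a job \emph{large} if $S_j>\eps t$ and $u_j\le Kt$.
Let $X^*(u)$ be the total size of the large overdue jobs with $u_j\le u$, minus $\beta u$.
On $[0,Kt]$ the process $X-X^*$ is independent of the large jobs and is at most $Y(Kt,\eps t)$.
With probability tending to one it is also at least $-\eta t$ on this interval.
To see this, apply the law of large numbers to the jobs of size at most $M$, which are overdue once $u_j\ge H(M)$, and take $M$ large.
It is therefore enough to show that for $y=1\pm\eta$,
\begin{equation}\label{eq:large}
b(t)^{-n}\,\PP\Big(\sup_{u\le Kt}X^*(u)>yt\Big)\to C(y,K).
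\end{equation}

The number of large jobs is Poisson with mean asymptotic to $K\eps^{-\alpha}b(t)$.
It exceeds $n$ with probability $O(b(t)^{n+1})$.
If at most $k$ jobs contribute to $X^*(u)$, then $X^*(u)\le km(u)-\beta u\le o(t)$, uniformly in $u\le Kt$.
So we may assume that there are exactly $n$ large jobs, an event of probability asymptotic to $(K\eps^{-\alpha}b(t))^n/n!$.
For large $t$, the event in \eqref{eq:large} then occurs exactly when all $n$ are overdue and $\sum_iS_i-\beta\max_iu_i>yt$.
Given their number, the points $(u_i/t,S_i/t)$, taken in random order, are independent.
Their common law converges to the normalized restriction of $\mu$ to $(0,K]\times(\eps,\infty)$.
Moreover, $m(tu)/t\to cu$ locally uniformly in $u>0$.
Since $B(y,K)$ has null boundary and $y>\eps$, this gives \eqref{eq:large}.
Letting $\eta\downarrow0$ proves \eqref{eq:finite}.

\medskip
\emph{Step 2: the distant past, when $kc<\beta$.}
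We claim that, as $K\to\infty$,
\begin{equation}\label{eq:far}
\limsup_{t\to\infty}b(t)^{-n}\,\PP\Big(\sup_{u>Kt}X(u)>t\Big)=O(K^{1-\alpha}).
\end{equation}
Apply Lemma \ref{lem:dev}(2) with $r=Kt$ and $\eta<\beta-kc$.
Outside an event of probability $O(b(Kt)^n)$, for large $t$,
\[
X(u)\le km(u)+\eta u-\beta u<0\qquad\text{for all }u>Kt.
\]
This proves \eqref{eq:far}.

\medskip
\emph{Step 3: the distant past, when $kc=\beta$.}
Now $k\ge1$, and $k$ large jobs can cancel the drift on any horizon.
They can do so only if each has just become overdue, and this restriction will again give \eqref{eq:far}.

The extra hypothesis on $v$ gives a constant $C_0\ge0$ with $m(u)\le cu+C_0$ for all $u\ge0$.
Since $2\alpha-1<\alpha(\alpha\wedge2)$, we may fix $a$ with
\begin{equation}\label{eq:a}
\frac1{\alpha\wedge2}<a<\frac{\alpha}{2\alpha-1}<1.
\end{equation}
Let $t$ be large and $r\ge t$.
We bound the probability $P_r$ that $X(u)>t$ for some $u\in(r/2,r]$.
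Implied constants do not depend on $r$ or $t$.

Put $\eta=1\wedge(c/4)$.
In this step a job is large if $S_j>\eps r$ and $u_j\le r$, and $Y=Y(r,\eps r)$.
If $\eps$ is small, then outside an event of probability $O(b(r)^n)$ there are at most $k$ large jobs and $Y\le\eta r$.
Suppose that this is so, and that $X(u)>t$ for some $u\in(r/2,r]$.
If fewer than $k$ large jobs contributed to $X(u)$, we would have
\[
X(u)\le\eta r+(k-1)(cu+C_0)-kcu<0.
\]
Hence exactly $k$ contribute, say $(u_i,S_i)$ for $i\le k$, and
\[
t<Y+\sum_{i\le k}(S_i-cu)\le Y+\sum_{i\le k}(S_i-cu_i).
\]
Each term of the last sum is at most $C_0$.
For large $t$ it follows that
\[
Y>t/2,\qquad -C_0\le cu_i-S_i\le Y\quad(i\le k).
\]
The large jobs are independent of $Y$.
Given $Y$, the number of them in this strip is Poisson with mean at most $\lambda\Fb(\eps r)(Y+C_0)/c$.
Therefore
\begin{equation}\label{eq:Pr}
P_r=O\Big(b(r)^n+\Fb(r)^k\,\E[Y^k;\ t/2<Y\le r]\Big).
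\end{equation}

For $r^a\le y\le r$ and a small fixed $\eps'$, Lemma \ref{lem:dev}(1) gives
\[
\PP(Y>y)\le\PP(Y(r,\infty)>y)\le\lambda r\Fb(\eps'y)+r^{-\alpha}=O(r\Fb(y)).
\]
Put $y_0=(t/2)\vee r^a$.
By Karamata's theorem,
\[
\E[Y^k;\ y_0<Y\le r]\le r^{k-1}\Big(y_0\PP(Y>y_0)+\int_{y_0}^r\PP(Y>y)\,dy\Big)=O(r^kb(y_0)),
\]
and $b(y_0)=O(b(t))$.
The range $t/2<Y\le y_0$ is empty unless $r^a>t/2$, and then it contributes at most $r^{ak}$.
So \eqref{eq:Pr} becomes
\[
P_r=O\Big(b(r)^n+b(r)^kb(t)+(r^a\Fb(r))^k\ind{r^a>t/2}\Big).
\]
Sum over $r=2^jKt$, $j\ge1$.
The first two terms give $O(b(Kt)^kb(t))$.
The third gives at most $t^{-k(\alpha/a-1)+o(1)}$.
This is $o(b(t)^n)$, because \eqref{eq:a} implies
\[
k(\alpha/a-1)>2k(\alpha-1)\ge n(\alpha-1).
\]
This proves \eqref{eq:far}.

\medskip
\emph{Step 4: the constant.}
By \eqref{eq:finite} and \eqref{eq:far}, the increasing limit of $C(1,K)$ as $K\to\infty$ is finite and equals $\lim_tb(t)^{-n}\PP(L>t)$.
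It is positive because $nc>\beta$, so that $B(1,K)$ has interior points for large $K$.
Without the restriction $u_i\le K$, and for given $x_1,\dots,x_n$, each $u_i$ ranges from $x_i/c$ to $(x_1+\dots+x_n-1)/\beta$.
Integrating over the $u_i$ gives \eqref{eq:C}.
\end{proof}

\subsection{Light tails}

We use two classical facts about the stationary workload \cite{Asmussen}.
The first is Lundberg's inequality $\PP(W>y)\le e^{-\gamma y}$.
It implies that $\PP(W>y)\le e^{-\theta y}$ for all $\theta\in[0,\gamma]$ and all real $y$.
For the second, let $W_M(t)$ be the workload of the queue fed only by the jobs of size at most $M$, and put $\Lambda_M(\theta)=\lambda\E[e^{\theta S}-1;S\le M]$.
Then $W_M(0)$ has decay rate $\gamma_M$, the positive root of $\Lambda_M(\theta)=\theta$.
By monotone convergence and strict convexity of $\Lambda$, $\gamma_M\downarrow\gamma$ as $M\to\infty$.

\begin{proof}[Proof of Theorem \ref{thm:light}]
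Let $d=H(s)^+$.
By \eqref{eq:T}, $T(s)>t$ implies $s+W+A(t\wedge d)+Z_d>t$, and the three random terms are independent.
For $\theta\in[0,\gamma]$ we obtain
\[
\PP(T(s)>t)\le\E e^{\theta Z_0}\exp\{-\theta t+\theta s+\Lambda(\theta)(t\wedge d)\}.
\]
For $0\le q\le\Lambda(\theta)$ we have $\Lambda(\theta)(t\wedge d)\le(\Lambda(\theta)-q)t+qd$.
Hence
\begin{equation}\label{eq:chernoff}
\PP(T>t)\le\E e^{\theta Z_0}\ \E e^{\theta S+qH(S)^+}\ e^{-(\theta-\Lambda(\theta)+q)t}.
\end{equation}
Since $s/H(s)\to c$, the second expectation is finite if $q=0$ or $q<c(\delta-\theta)$.
The choice $\theta=q=\gamma$ gives the upper bound in part 1 and the two sufficient conditions.
Optimizing over $q$ and $\theta$ gives $\PP(T>t)\le e^{-\gamma(c)t+o(t)}$ in part 2.

For the lower bound in part 1, fix $s_0>0$ with $\Fb(s_0)>0$, and put $h=(H(M)-H(s_0))^+$.
Jobs of size at most $M$ that arrive by time $-h$ are ahead of a tagged job of size $s>s_0$.
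So $T(s)\ge W_M(-h)-h$, and $\PP(T>t)\ge e^{-\gamma_Mt+o(t)}$.
Let $M\to\infty$.

For the lower bound in part 2, write \eqref{eq:rate} as
\[
\gamma(c)=\max_{0\le\theta\le\gamma}\ \min_{0\le w\le1}\{\theta(1-cw)-w\Lambda(\theta)+c\delta w\}.
\]
The expression is continuous, concave in $\theta$ and affine in $w$, so it has a saddle point $(\theta,w)$.
Let $z=1-cw-w\Lambda'(\theta)$ be its derivative in $\theta$ at that point.
If $z>0$ then $\theta=\gamma$, and if $z<0$ then $\theta=0$.
Thus $\gamma z^+=\theta z$.

Fix $\eta>0$ and take $M$ large enough that $\Lambda_M'(\theta)\ge\Lambda'(\theta)-\eta$.
Let $S$ be the size of the tagged job, and consider the three independent events
\begin{gather*}
S>(cw+3\eta)t,\qquad W_M(0)\ge z^+t,\\
A_M(u)\ge\Lambda'(\theta)u-2\eta t\quad\text{for all }u\le wt.
\end{gather*}
Their probabilities are at least $e^{-Jt+o(t)}$, where $J$ is, respectively,
\[
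\delta(cw+3\eta),\qquad\gamma_Mz^+,\qquad w\big(\theta\Lambda_M'(\theta)-\Lambda_M(\theta)\big).
\]
For the third event, multiply the intensity of jobs of size $s\le M$ on $(0,wt]$ by $e^{\theta s}$.
The likelihood ratio is $\exp\{\theta A_M(wt)-wt\Lambda_M(\theta)\}$, and under the new law $A_M$ satisfies the law of large numbers with slope $\Lambda_M'(\theta)$.
This gives the stated bound.

On the first event, $H(S)\ge wt+H(M)$ for large $t$.
So every job of size at most $M$ that arrives by time $wt$ is ahead of the tagged job.
On all three events, for $u\le t$,
\[
S+W_M(0)+A_M(u\wedge wt)-u\ge\eta t+\big[(cw+z^+)t+\Lambda'(\theta)(u\wedge wt)-u\big].
\]
The bracket is concave in $u$ and nonnegative at $u=0$ and $u=t$.
By \eqref{eq:T}, the response time exceeds $t$.
As $M\to\infty$ and $\eta\downarrow0$, the sum of the three values of $J$ tends to
\[
c\delta w+\theta z+w(\theta\Lambda'(\theta)-\Lambda(\theta))=\gamma(c).\qedhere
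\]
\end{proof}

\subsection{Both tails}

Under a non-learning policy the busy periods are independent and identically distributed, and each contains $1/\beta$ jobs on average.
Therefore
\begin{equation}\label{eq:cycle}
\PP(T>t)=\beta\,\E\,\#\{\text{jobs in a busy period with response time}>t\}.
\end{equation}
We start a busy period at time $0$, and write $S_0$ and $\sigma$ for the size and the departure time of its first job.
The proof of part 2 below follows the plan of \cite{WZ}.
The difference is that we start from the given light-tailed input and build a heavy-tailed one that it can imitate at an exponential cost close to $\gamma_B$.

\begin{proof}[Proof of Theorem \ref{thm:both}]
(1) For $x>0$ let $R(x)=\inf_{y\ge x}\{-y^{-1}\log\Fb(y)\}$.
This function is nondecreasing and tends to infinity.
Put
\[
\omega(g)=\inf_{y>0}\big\{1+\sqrt{R(y)}+(g-y)^+\big\},\qquad v=1/\omega.
\]
The function $\omega$ is finite, at least $1$, nondecreasing and Lipschitz, and it tends to infinity.
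So $v$ satisfies Assumption \ref{ass:v} with $c=0$, and SJFA is heavy-tail optimal by Theorem \ref{thm:heavy}(2).

If $S$ is unbounded, then as $s\to\infty$,
\[
s+H(s)\le s\big(2+\sqrt{R(s)}\big)=o(-\log\Fb(s)).
\]
Hence $\E e^{\theta(S+H(S))}<\infty$ for all $\theta>0$.
This is also true if $S$ is bounded.
Theorem \ref{thm:light}(1) now applies for every $\lambda<1/\E S$.

\medskip
(2) Under any work-conserving policy, $T>t$ implies $S+W+A(t)>t$.
The Chernoff bound used above then gives $\PP(T>t)=O(e^{-\gamma_Bt})$.
We prove the matching lower bound.

Put $a_0=0$ and $a_{j+1}=\min\{x\ge a_j+1:\Fb(x)\le\Fb(a_j)/2\}$.
Since $0<\delta<\infty$, we have $\Fb((1+\eta)x)/\Fb(x)\to0$ for every $\eta>0$, and so $a_{j+1}/a_j\to1$.
Let $G$ be the probability law that gives $(a_j,a_{j+1}]$ the mass $(1+a_j)^{-3}-(1+a_{j+1})^{-3}$, distributed in proportion to $F$.
Then $G(x,\infty)\sim x^{-3}$.
Also $F(a_j,a_{j+1}]\ge\Fb(a_j)/2$, so $(dG/dF)(s)$ is bounded by a constant times $e^{2\delta s}$.

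Let $\theta_B\in(0,\gamma)$ solve $\Lambda'(\theta_B)=1$, so that $\gamma_B=\theta_B-\Lambda(\theta_B)$.
Fix $\theta\in(0,\theta_B)$ and a small $\eps\in(0,1)$.
The given input has size intensity $\nu=\lambda F$.
Consider a second input, with law $\widetilde\PP$ and size intensity
\[
\widetilde\nu(ds)=e^{\theta s}\nu(ds)+\eps G(ds).
\]
Its spare capacity is $\widetilde\beta=1-\Lambda'(\theta)-\eps\int s\,G(ds)$, which is positive for small $\eps$.
Since $\theta<\delta$, its size tail is asymptotic to a positive multiple of $x^{-3}$.
The density $\varphi=d\widetilde\nu/d\nu$ satisfies $1\le\varphi(s)\le C_1e^{2\delta s}$, with $C_1$ independent of $\eps$.
Consequently
\[
I=\int(\varphi\log\varphi-\varphi+1)\,d\nu
\]
is finite.
By dominated convergence, it tends to $\theta\Lambda'(\theta)-\Lambda(\theta)$ as $\eps\downarrow0$.

Let $x=2\widetilde\beta t$.
The policy is heavy-tail optimal, so Lemma \ref{lem:block}, applied to the second input with $\eta=1/2$, gives
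\[
\widetilde\PP(\sigma>t\mid x<S_0\le2x)\to1.
\]
The log-likelihood ratio of the arrivals in $(0,t]$ is
\[
\ell_t=\sum_{0<\tau_j\le t}\log\varphi(S_j)-t\int(\varphi-1)\,d\nu.
\]
It is independent of $S_0$, and $\ell_t/t\to I$ under $\widetilde\PP$.
Thus the event
\[
E_t=\{x<S_0\le2x,\ \sigma>t,\ \ell_t\le(I+\eps)t\}
\]
has $\widetilde\PP$-probability of order $t^{-3}$.
This event is determined by $S_0$, the arrivals in $(0,t]$ and the randomization of the policy, in the same way for both inputs.
On $E_t$ the likelihood ratio of these data is at most $C_1e^{4\delta x+(I+\eps)t}$.
By \eqref{eq:cycle},
\[
\PP(T>t)\ge\beta\,\PP(E_t)\ge\exp\{-(I+\eps+8\delta\widetilde\beta)t+o(t)\}.
\]
Let $\eps\downarrow0$ and then $\theta\uparrow\theta_B$.
Then $\widetilde\beta\to0$ and $I\to\gamma_B$, which completes the proof.
\end{proof}

The last lemma is a quantitative form of the necessary condition for heavy-tail optimality in \cite{WZ}.
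It says that finishing a large job early delays many small ones.

\begin{lemma}\label{lem:block}
Let Assumption \ref{ass:heavy} hold, let the policy be non-learning, and fix $\eta\in(0,1)$.
Put $q(x)=\PP(\sigma\le(1-\eta)S_0/\beta\mid x<S_0\le2x)$.
There is $\kappa>0$ such that, as $x\to\infty$,
\[
\PP(T>\eta x/4)\ge\kappa\,(q(x)-o(1))\,x\Fb(x).
\]
\end{lemma}

\begin{proof}
Choose $M$ with $\lambda\E[S;S>M]<\eta\beta/8$.
With probability $1-o(1)$, independently of $S_0$, for all $u\le2x/\beta$,
\[
A(u)\ge\rho u-\eta x/4,\qquad A(u)-A_M(u)\le\eta x/4.
\]
Suppose in addition that $x<S_0\le2x$ and $\sigma\le(1-\eta)S_0/\beta$.
The work present at time $\sigma$ is $S_0+A(\sigma)-\sigma\ge3\eta x/4$.
At least $\eta x/2$ of it belongs to jobs of size at most $M$.
After a further $\eta x/4$ time units, at least $\eta x/4$ of this work remains.
So at least $\eta x/(4M)$ jobs of the busy period have response time greater than $\eta x/4$.
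Now use \eqref{eq:cycle} and $\PP(x<S_0\le2x)\sim(1-2^{-\alpha})\Fb(x)$.
\end{proof}

\section{Examples}

The first two examples are the rules treated in \cite{Shadmi}.
The third is good for both kinds of tails.
The fourth shows that it matters whether the original or the remaining size is aged.

\subsection*{Linear aging}
Let $v\equiv c$ and let Assumption \ref{ass:heavy} hold.
If $c>1-\rho$, then $n=1$ and \eqref{eq:C} gives $C=(1-\beta/c)^\alpha/(\beta(\alpha-1))$.
By \eqref{eq:fcfs},
\[
\PP(T>t)\sim\Big(1-\frac{1-\rho}{c}\Big)^{\alpha}\,\PP(T_{\rm FCFS}>t).
\]
At $c=1-\rho$ this factor vanishes and $n=2$.
The product of the positive parts in \eqref{eq:C} is then $(x_1-1)^+(x_2-1)^+/\beta^2$, so
\[
\PP(T>t)\sim\Fb((1-\rho)t)+\tfrac12\,\PP(T_{\rm FCFS}>t)^2.
\]
In general, the second term of \eqref{eq:typical} is negligible if $n(\alpha-1)>\alpha$, that is, if
\[
c\le c^*=\frac{1-\rho}{\floor{\alpha/(\alpha-1)}}.
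\]
For Pareto sizes this condition is also necessary.
So $c^*$ is the fastest linear rate that keeps the SRPT tail.
For $\alpha=1.4$ the steps are as follows.
\[
\begin{array}{c|cccc}
c/(1-\rho)&(0,\tfrac13]&(\tfrac13,\tfrac12]&(\tfrac12,1]&(1,\infty)\\[2pt]\hline
\text{tail index of }T&1.4&1.2&0.8&0.4
\end{array}
\]
In the last two ranges, aging makes the mean response time infinite.

The choice $c=1-\rho$ keeps the SRPT tail for every $\alpha>2$.
It also does well for exponential sizes.
Since $\Lambda(\theta)\le\theta$ on $[0,\gamma]$, \eqref{eq:rate} gives $\gamma(c)\ge\gamma\wedge(c\delta/(1+c))$.
In the $M/M/1$ queue $\gamma=(1-\rho)\delta$, so this choice achieves at least the fraction $1/(2-\rho)$ of the optimal decay rate.
Without aging the fraction is at most $1-\rho$.

\subsection*{Exponential aging}
Let $v(g)=\kappa g$, so that $H(s)=\kappa^{-1}\log s$ and $c=\infty$.
Under Assumption \ref{ass:light} the decay rate is optimal.
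Under Assumption \ref{ass:heavy} we have $n=1$ and $C=1/(\beta(\alpha-1))$, so
\[
\PP(T(s)>t)\sim\PP(T>t)\sim\PP(T_{\rm FCFS}>t).
\]
This holds however small $\kappa$ and $s$ are.
To first order in the tail, exponential aging removes all the protection that size priority gives to short jobs.

\subsection*{Logarithmic aging}
Let $v(g)=1/\log(e+g^+)$, so that $H(s)\sim s\log s$ and $c=0$.
By Theorem \ref{thm:heavy}(2), $\PP(T>t)\sim\Fb((1-\rho)t)$ under Assumption \ref{ass:heavy}, at every load.
By Theorem \ref{thm:light}(1), $\PP(T>t)=O(e^{-\gamma t})$ at every load whenever
\[
\frac{-\log\Fb(x)}{x\log x}\to\infty.
\]
This includes bounded sizes, Gaussian tails, and Weibull tails of shape greater than one.
For exponential sizes the decay rate is only $\gamma_B$.
By Theorem \ref{thm:both}(2), no heavy-tail optimal non-learning policy does better.

\subsection*{Aging the remaining size}
Let $r_j(t)$ be the remaining size of job $j$, and serve the job with the lowest value of $r_j(t)-c(t-\tau_j)$.
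For $c=0$ this is SRPT.
In contrast with the first example, no positive rate is safe.

\begin{proposition}
Under Assumption \ref{ass:heavy}, for every $c\in(0,\infty)$, this policy satisfies
\[
\liminf_{t\to\infty}\frac{\PP(T>t)}{t\Fb(t)}>0.
\]
\end{proposition}

\begin{proof}
The policy is non-learning.
Choose $\zeta\in(0,1)$ with $\zeta<c(1-\zeta)/\beta$.
Condition on $x<S_0\le2x$ and put $u=(1-\zeta)S_0/\beta$.
By the law of large numbers, with probability $1-o(1)$ the busy period lasts beyond $u$ and the work present at time $u$ is $\zeta S_0+o(x)$.
If the first job is still present, its value is then at most $\zeta S_0-cu+o(x)<0$.
A later arrival starts with a positive value, and while it waits its value falls no faster than that of the first job.
So no later arrival is served before $\sigma$, and
\[
\sigma\le u+\zeta S_0+o(x)=(1-\zeta\rho)S_0/\beta+o(x).
\]
Lemma \ref{lem:block} now applies with $\eta=\zeta\rho/2$ and $q(x)\to1$.
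\end{proof}

\end{document}
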